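# Diagnosis by Voting: Conditional Cross-Product Ratios of Attractive Maximum Entropy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference network is usually consulted for the distribution of a few 'diseases' given some 'symptoms', all other variables being summed out. We determine which cross-product ratios this conditional distribution can have if the network is the maximum entropy solution of lower bounds on the agreement of pairs of binary variables, i.e. a ferromagnetic Ising model without external field. Networks of any size and topology are admitted, and so are limits. The log-odds of a single disease are then exactly the nonnegative combinations of voting rules, i.e. of monotone self-dual Boolean functions of the symptoms. Apart from a symmetry, the ratios of order two and three obey only simple inequalities, and those of higher order are arbitrary. The main step is a family of inequalities for minimum cuts derived from the independence numbers of graphs. As a consequence, every stable set polytope occurs as the consistency condition of a table of diagnostic probabilities. It is NP-hard to decide whether networks of this kind can approximate a given table.

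## 1 INTRODUCTION

The maximum entropy principle turns a list of probabilistic rules into a joint distribution of many variables. A user rarely wants this distribution itself. In diagnosis one observes some variables, asks for a few others, and sums over the rest. The MESA-algorithm [Paaß 92] answers such a query by storing one more margin, which it describes by cross-product ratios.

Paaß argues that at maximum entropy the ratio of a set of variables vanishes unless some rule covers the set. This is correct for the interaction parameters of the complete table, but not for those of a margin. If $x_1$ and $x_3$ each agree with $x_2$ with probability 0.9, then at maximum entropy they agree with each other with probability 0.82, and their cross-product ratio is not zero. Summation therefore creates interactions, and one may ask which ones it can create. We study this question for rules stating that two variables tend to agree. They lead to ferromagnetic Ising models.

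Correlation inequalities give necessary conditions for such models [Fortuin et al. 71], [Griffiths et al. 70], [Ellis & Monroe 75]. Exact descriptions are scarce. [Bulatov et al. 17] determine the margins of three variables and point out that four variables are already hard.

If the sum over the unobserved variables is replaced by a maximum, one obtains minimum cuts. Their linear inequalities are studied under the name of the holographic entropy cone. They include the monogamy inequality [Hayden et al. 13] and the cyclic inequalities of [Bao et al. 15]. A complete list for six terminals is given in [Hernández-Cuenca 19]. Further families and structural results are found in [Czech et al. 24] and [Grimaldi et al. 26].

In this paper we consider a *conditional* cross-product ratio as a function of the observed symptoms. For every order and every number of symptoms we describe the closure of the set of possible functions. No convex hull is taken. The difficult case is order one, the log-odds of a single disease. Here we find a complete system of inequalities, of which the monogamy inequality and the cyclic inequalities correspond to the triangle and the odd cycles. To our knowledge the general system is new even for minimum cuts.

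Section 2 fixes the notation and section 3 states the main theorem. The following two sections derive the inequalities for optimal configurations and construct networks with prescribed ratios. Section 6 draws consequences for rule bases and is followed by a summary. The appendix passes from maxima to sums and completes the proof.

## 2 NOTATION AND ATTRACTIVE NETWORKS

Let $x=(x_1,\ldots,x_k)$ be a vector of binary variables, coded as $+1$ (true) and $-1$ (false). For some pairs of variables the experts supply rules

$$p(x_i=x_j)\ge t_{ij},\qquad t_{ij}<1 \qquad (1)$$

A positive distribution with nearly all its mass on the two constant vectors satisfies these rules strictly. By the Kuhn-Tucker conditions the maximum entropy solution therefore has the form

$$p(x)\propto \exp J(x),\qquad J(x):=\sum_{i<j}w_{ij}x_ix_j,\qquad w_{ij}\ge 0 \qquad (2)$$

Conversely, every distribution (2) is the solution of (1) for its own agreement probabilities. We call (2) an *attractive network* and $J$ its *score*.

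The variables are divided into a nonempty set $S$ of symptoms, a set $A$ of $r\ge1$ diseases, and a set $U$ of hidden variables. For $\xi\in\{\pm1\}^S$ the *conditional cross-product ratio*, with the sign convention of [Paaß 92], is

$$\alpha_A(\xi):=(-1)^{r+1}\sum_{y\in\{\pm1\}^A}\Big(\prod_{i\in A}y_i\Big)\log p(x_A{=}y\mid x_S{=}\xi) \qquad (3)$$

For a single disease $d$ this is the log-odds, which we denote by $\lambda(\xi)$. We identify $\xi$ with the set $T=\{i\mid \xi_i=+1\}$ of symptoms that are present. In particular the pattern $\mathbf 1$ corresponds to $S$.

For fixed $S$ let $\mathcal R_r$ be the set of all functions (3), where $U$ and the weights are arbitrary, and let $\bar{\mathcal R}_r$ be its closure. If two networks are glued along $S\cup A$, their ratios add up. Hence both sets are closed under addition.

A *voting rule* is a nondecreasing function $v:\{\pm1\}^S\to\{\pm1\}$ with $v(-\xi)=-v(\xi)$. A set $T$ *wins* if $v(T)=1$. Let $\mathcal C$ be the cone of nonnegative combinations of voting rules. It is finitely generated and therefore closed.

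Two disjoint sets $T,T'$ cannot both win, as $v(T')\le v(S\setminus T)=-v(T)$. Conversely, let $\mathcal T$ be a family of nonempty, pairwise intersecting sets and let $o$ be any symptom. Then

$$v(T):=\begin{cases}+1&\text{if } T \text{ contains a member of }\mathcal T\\ -1&\text{if } S\setminus T\text{ contains a member of }\mathcal T\\ \xi_o&\text{otherwise}\end{cases} \qquad (4)$$

is a voting rule under which all members of $\mathcal T$ win.

## 3 THE POSSIBLE CROSS-PRODUCT RATIOS

**Theorem 1**
A function $\phi:\{\pm1\}^S\to\mathbb R$ belongs to $\bar{\mathcal R}_r$ if and only if $\phi(-\xi)=(-1)^r\phi(\xi)$ and

$$\begin{aligned} &\phi\in\mathcal C &&\text{for } r=1\\ &\phi(\xi)\le\phi(\mathbf 1)\le0 \ \text{ for all }\xi &&\text{for } r=2\\ &\phi(\mathbf 1)\le 0 &&\text{for } r=3\end{aligned} \qquad (5)$$

For $r\ge4$ there is no further condition. Every function in the relative interior of $\mathcal C$ belongs to $\mathcal R_1$ itself.

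The proof is completed in the appendix. By the theorem, the diagnosis of one disease in any attractive network is exactly a logistic regression on voting rules with nonnegative coefficients.

The cone $\mathcal C$ can also be described by inequalities. Let $T_1,\ldots,T_n$ be a list of subsets of $S$, with repetitions allowed. Its *disjointness graph* has the vertices $1,\ldots,n$, and two distinct vertices are adjacent if their sets are disjoint. We call the list *divided* if this graph has no independent set with more than $n/2$ elements.

**Lemma 2**
An odd function $\phi$ belongs to $\mathcal C$ if and only if

$$\sum_{l=1}^n\phi(T_l)\le 0\qquad\text{for every divided list} \qquad (6)$$

**Proof:** Under a voting rule the winning members of a list form an independent set. This yields (6) on $\mathcal C$.

If $\phi\notin\mathcal C$, some linear form with integer coefficients is positive at $\phi$ and nonpositive at all voting rules. On odd functions $-\phi(T)=\phi(S\setminus T)$, so the form can be written as a sum over a list. After doubling the list we have $n\ge2$. An independent set with more than $n/2$ elements would consist of nonempty, pairwise intersecting sets. The form would then be positive at the rule (4). Hence the list is divided, and $\phi$ violates (6). ∎

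For three symptoms the list $\{1\},\{2\},\{3\},S$ is divided. So if each symptom alone gives the disease probability $1/3$, all three together give it at most $8/9$. For $2j+1$ symptoms on a circle, the arcs of length $j$ together with $S$ form a divided list. For minimum cuts these two examples are the monogamy inequality and the cyclic inequalities. An example of another type, with seven symptoms on a circle, is

$$\sum_{l=1}^7\lambda(\{l,l+1\})+3\lambda(S)\le0$$

## 4 AN INEQUALITY FOR OPTIMAL CONFIGURATIONS

We first optimize over the hidden variables instead of summing over them. For a single disease $d$ define

$$J^*(\xi,y):=\max_{x_U}J(\xi,y,x_U),\qquad \lambda^*(\xi):=J^*(\xi,+1)-J^*(\xi,-1) \qquad (7)$$

We prove (6) for $\lambda^*$ by the contraction method of [Bao et al. 15]. This method needs a suitable nonexpansive map of a cube. The next lemma supplies one for every graph.

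**Lemma 3**
Let $G$ be a graph on $V=\{1,\ldots,n\}$. For $X\subseteq V$ let $a(X)$ be the largest size of an independent subset of $X$. There is a map $f:2^V\to2^V$ such that

$$\begin{aligned} &f(X)=X &&\text{if } X \text{ is independent}\\ &f(X)=\emptyset &&\text{if } a(X)\le |X|/2\\ &|f(X)\triangle f(Y)|\le|X\triangle Y| &&\text{for all } X,Y\end{aligned} \qquad (8)$$

**Proof:** Let $W$ be an $n\times n$ matrix whose entries $W_{ij}$ are algebraically independent for adjacent $i,j$ and zero otherwise. Put $e(X):=2a(X)-|X|$. For a largest independent subset $I$ of $X$ define

$$\mathcal N(X):=\{z\in\mathbb R^n\mid z_j=0\text{ for } j\notin I,\ \ (Wz)_i=0\text{ for } i\in X\} \qquad (9)$$

The equations with $i\in I$ hold automatically. There remain $a(X)$ unknowns and $|X|-a(X)$ equations, so $\dim\mathcal N(X)\ge e(X)$.

We show that (9) does not depend on $I$. Let $I'$ be another largest independent subset of $X$. Each $K\subseteq I\setminus I'$ has at least $|K|$ neighbours in $I'$, since otherwise replacing these neighbours by $K$ would enlarge $I'$. All these neighbours lie in $I'\setminus I$. By Hall's theorem there is a perfect matching between $I\setminus I'$ and $I'\setminus I$. Hence the submatrix of $W$ with rows $I'\setminus I$ and columns $I\setminus I'$ is nonsingular. The equations with $i\in I'\setminus I$ involve only the unknowns in $I\setminus I'$ and force them to vanish. So every $z$ in (9) is supported in $I'$, and by symmetry the two spaces coincide.

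Now let $X'=X\cup\{u\}$ with $u\notin X$. There are two cases.

1. If $a(X')=a(X)$, then $e(X')=e(X)-1$. The same $I$ serves for both sets, and $\mathcal N(X')$ results from $\mathcal N(X)$ by imposing $(Wz)_u=0$.

2. If $a(X')=a(X)+1$, then $e(X')=e(X)+1$. A largest independent subset $I'$ of $X'$ contains $u$, and $I'\setminus\{u\}$ serves for $X$. Hence $\mathcal N(X)$ results from $\mathcal N(X')$ by imposing $z_u=0$.

In both cases the space with the larger value of $e$ contains the other one with codimension at most one.

Let $P(X)$ be the set of positions at which some vector of $\mathcal N(X)$ has its first nonzero entry. By Gaussian elimination $|P(X)|=\dim\mathcal N(X)$. We define $f(X)$ as the set of the $e(X)$ smallest elements of $P(X)$, and as the empty set if $e(X)\le0$. This gives the second property in (8). For independent $X$ we have $P(X)=X$ and $e(X)=|X|$, which gives the first.

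Finally consider two sets that differ in one element. Let their values be $e$ and $e+1$, and their position sets $P$ and $P'$ respectively. Then $P\subseteq P'$ and $|P'\setminus P|\le1$. For $e\ge0$ the $e$ smallest elements of $P$ are therefore among the $e+1$ smallest elements of $P'$. For $e<0$ both images are empty. So the images differ in at most one element, and the triangle inequality gives the third property. ∎

The fact that (9) does not depend on $I$ is a linear relative of the inclusion of the 'ker' of a graph in its 'core' [Levit & Mandrescu 12].

**Theorem 4**
The functions $\lambda^*$ of attractive networks are exactly the elements of $\mathcal C$.

**Proof:** The function $\lambda^*$ is odd. Take a divided list and the map $f$ of its disjointness graph. For each $l$ let $x^l$ be a configuration attaining $J^*(T_l,+1)$. For each variable $i$ put $X_i:=\{l\mid x_i^l=+1\}$. Define new configurations by setting $\tilde x_i^l=+1$ if and only if $l\in f(X_i)$.

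For a symptom $i$ the set $X_i=\{l\mid i\in T_l\}$ is independent, so $f(X_i)=X_i$. For the disease we have $X_d=V$ and $f(X_d)=\emptyset$. Hence $\tilde x^l$ has the symptoms $T_l$ and the disease value $-1$. For every pair of variables (8) yields

$$\sum_l\tilde x_i^l\tilde x_j^l=n-2|f(X_i)\triangle f(X_j)|\ \ge\ n-2|X_i\triangle X_j|=\sum_l x_i^lx_j^l$$

Multiplying by $w_{ij}$ and summing gives $\sum_lJ^*(T_l,-1)\ge\sum_lJ^*(T_l,+1)$. By Lemma 2 we get $\lambda^*\in\mathcal C$. The converse is part of Lemma 5 below. ∎

Theorem 4 can be restated for cuts. Let $c(T)$ be the minimum weight of a cut separating $T$ from the other terminals in $S\cup\{d\}$. Then $\lambda^*(T)=2c(T)-2c(T\cup\{d\})$. So the 'mutual informations' $T\mapsto c(\{d\})+c(T)-c(T\cup\{d\})$ are exactly the nonnegative combinations of indicator functions of maximal intersecting families on $S$. This determines one projection of the holographic entropy cone for every number of terminals.

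## 5 CONSTRUCTING NETWORKS

**Lemma 5**
For $\phi=\sum_vc_vv$ with $c_v\ge0$ there are attractive networks, depending on a parameter $R$ and continuously on the $c_v$, such that $\lambda^*=\phi$ for large $R$ and $\lambda\to\phi$ for $R\to\infty$. The convergence is uniform for bounded coefficients.

**Proof:** Every voting rule is a formula of majority gates with three inputs [Post 41]. We recall the argument. A voting rule with at most two arguments copies one of them. For more arguments consider the three substitutions $\xi_2:=\xi_1$, $\xi_3:=\xi_2$ and $\xi_1:=\xi_3$. Either none of them changes $\xi$, or one raises it, one lowers it and one leaves it unchanged. By monotonicity $v$ is the majority of the three resulting rules, and these have fewer arguments.

Write each $v$ as a tree of gates and introduce a hidden variable for each gate. Join a gate at depth $j$ to its three inputs with weight $R^j$, the root having depth 1. Join the root to $d$ with weight $c_v/2$.

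Let $R\ge\max(2,\max_vc_v)$. If a gate disagrees with the majority of its inputs, switching it raises the score by at least $R$. Hence all gates are correct in an optimal configuration, which gives $\lambda^*=\phi$. Moreover, given the symptoms and the disease, each gate errs with probability at most $e^{-R}$. The sum over the hidden variables thus equals its largest term up to a factor $1+O(e^{-R})$, and $\lambda=\phi+O(e^{-R})$. ∎

**Lemma 6**
For $r\ge2$ every function satisfying the conditions of Theorem 1 belongs to $\bar{\mathcal R}_r$.

**Proof:** Join one hidden variable to each disease with weight $s$ and to symptom $i$ with weight $w_i$. With $\gamma:=\log\cosh$, this *star* has the ratio $\Gamma_s(\sum_iw_i\xi_i)$, where

$$\Gamma_s(h):=(-1)^{r+1}\sum_{y}\Big(\prod_iy_i\Big)\,\gamma\Big(h+s\sum_iy_i\Big) \qquad (10)$$

As $r\ge2$, we have $\Gamma_s(h)\to0$ for $|h|\to\infty$. For $s\to0$ the quotient $\Gamma_s(h)/(2s)^r$ tends to $(-1)^{r+1}\gamma^{(r)}(h)$. If this limit is nonzero, continuity in $s$ shows that every number of the same sign is a positive integer multiple of some $\Gamma_s(h)$.

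We have $\gamma''>0$, and $\gamma'''(h)<0$ for $h>0$. For $r\ge3$ the derivative $\gamma^{(r)}$ takes both signs, because $\gamma^{(r-1)}$ is not constant and vanishes at $\pm\infty$. For $r\ge4$ it does so already on $h>0$. This follows from symmetry if $r$ is even, and from $\int_0^\infty h\gamma^{(r)}(h)\,dh=\gamma^{(r-2)}(0)=0$ if $r$ is odd.

We first realize the value $\phi(\mathbf 1)$. For $r=2$ an edge of weight $-\phi(\mathbf 1)/4$ between the diseases gives the constant ratio $\phi(\mathbf 1)$. For $r\ge3$ we glue copies of a star with a suitable $h=\sum_i w_i>0$.

It remains to correct the values at each pair $\pm\zeta$ with $\zeta\neq\pm\mathbf 1$. The hyperplane orthogonal to $\zeta$ meets the open positive orthant. A generic point $\ell$ of the intersection satisfies $\sum_i\ell_i\xi_i=0$ only for $\xi=\pm\zeta$. Given $h\in\mathbb R$, put $w_i:=R\ell_i$ and add $h\zeta_1$ to $w_1$. The weights are positive for large $R$. For $R\to\infty$ the ratio of the star tends to $\Gamma_s(\pm h)$ at $\pm\zeta$ and to zero elsewhere. Gluing such stars allows any nonpositive correction if $r=2$ and any correction if $r\ge3$. ∎

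## 6 CONSEQUENCES FOR RULE BASES

Suppose an expert states the probability of a disease for some symptom patterns. We ask whether attractive networks can reproduce this table to arbitrary precision. The *stable set polytope* of a graph is the convex hull of the indicator vectors of its independent sets.

**Corollary 7**
Let $T_1,\ldots,T_n$ be nonempty sets, none contained in another, and let some symptom $o$ lie in none of them. Let $\Lambda>0$. The values $\lambda(S)=\Lambda$ and $\lambda(T_l)=\lambda_l$ can be approximated by attractive networks if and only if

$$\Big(\frac12+\frac{\lambda_l}{2\Lambda}\Big)_{l=1,\ldots,n} \qquad (11)$$

lies in the stable set polytope of the disjointness graph. Every graph occurs in this way.

**Proof:** If $\lambda=\sum_vc_vv$, then $\sum_vc_v=\Lambda$. The vector (11) is the average, with weights $c_v/\Lambda$, of the indicator vectors of the sets $\{l\mid v(T_l)=1\}$. These sets are independent. Conversely, for an independent set $I$ apply (4) to $\{T_l\mid l\in I\}$. Under the assumptions no other member of the list wins. The equivalence now follows from Theorem 1.

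To represent a given graph, take the symptom $o$, one symptom for each vertex, and one for each pair of nonadjacent vertices. Let $T_l$ consist of the symptoms that involve the vertex $l$. ∎

In particular, let the disease have probability $8/9$ for the pattern $S$ and $1/3$ for each $T_l$. Then all entries of (11) equal $1/3$. Take as disjointness graph the Cartesian product of a graph $G_0$ with a triangle.

A 3-colouring of $G_0$ and its two cyclic shifts partition the product into three independent sets, so that (11) lies in the polytope. Conversely, if (11) lies in the polytope, some independent set contains a third of all vertices. Such a set is a 3-colouring of $G_0$. Hence it is NP-hard to decide whether a table can be approximated, even if only these two probabilities occur.

Theorem 1 also has a consequence on the scale of probabilities.

**Corollary 8**
In an attractive network the conditional distribution of a disease given the symptoms is a mixture of voting rules and a fair coin. The mixing weights do not depend on the symptoms.

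**Proof:** Let $\mathcal P$ be the convex hull of the voting rules and the zero function. We have to show that the conditional mean $\tanh(\lambda/2)$ lies in $\mathcal P$.

Let $v$ be a voting rule and let $u,u'$ be voting rules or zero. Then $(v+u+u'-vuu')/2\in\mathcal P$, since for three voting rules this is their majority. Averaging over independent $u,u'$ shows that $m+v(1-m^2)/2\in\mathcal P$ whenever $m\in\mathcal P$. By convexity, small Euler steps for the equation $\dot m=v(1-m^2)$ stay in $\mathcal P$, and so do its solutions. These have the form $\tanh(b+tv)$. Starting from $b=0$ we add the terms of $\lambda/2\in\mathcal C$ one at a time. ∎

Probabilistic facts can be included as well. Lower bounds $p(x_i{=}1)\ge t_i$ with $t_i<1$ add terms $h_ix_i$ with $h_i\ge0$ to the score. This amounts to one more symptom that is always present. By Theorem 1 the closure of the set of log-odds is then the cone generated by the nondecreasing functions $v:\{\pm1\}^S\to\{\pm1\}$ with $v(\xi)+v(-\xi)\ge0$.

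If the $h_i$ may have both signs, we add a second symptom that is always absent. Every nondecreasing Boolean function, including the constants, is then the restriction of a voting rule. In that case monotonicity is the only condition left.

## 7 SUMMARY

For maximum entropy networks built from lower bounds on pairwise agreement we have determined, up to closure, all conditional cross-product ratios of each order. The log-odds of a disease are the nonnegative combinations of voting rules. Their inequalities are given by divided lists and reflect the stable set polytopes of all graphs. From order two on the restrictions are simple, and from order four on only a symmetry remains.

The results concern one ratio at a time. They do not describe the complete joint distribution of several diseases, which includes the problem of margins raised in [Bulatov et al. 17].

## 8 APPENDIX

To apply Theorem 4 we have to replace sums by maxima. We form a synthetic sample of $N$ records of the hidden variables, couple the records through their marginal counts, and freeze some of the entries. The argument combines a discrete form of stochastic localization [Eldan 13] and of the control formula of [Boué & Dupuis 98] with mean field blocks as in [Simon & Griffiths 73]. It is an auxiliary step, for which we claim no novelty.

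We write $w(U)$ for the total weight of the edges inside a set $U$.

**Lemma 9 (Freezing part of a sample)**
For every $\theta>0$ there is a $\tau>0$ with the following property. Let an attractive network on disjoint sets $B$ and $U$ be given, and put $L(\xi):=\log\sum_{x_U}\exp J(\xi,x_U)$ for $\xi\in\{\pm1\}^B$. For every $\epsilon>0$ there are an integer $N\ge1$, a partition $U\times\{1,\ldots,N\}=F\cup U'$, an attractive network $J'$ on $B\cup F\cup U'$ without edges between $B$ and $U'$, and a constant $\kappa$, such that

$$w'(F\cup U')\le Nw(U)+\tau|F|+N\epsilon \qquad (12)$$

and for all $\xi$

$$\Big|NL(\xi)-\kappa-\max_{x_F}\log\sum_{x_{U'}}\exp J'(\xi,x_F,x_{U'})\Big|\le\theta|F|+N\epsilon \qquad (13)$$

**Proof:** Choose $\tau>0$ with $\sqrt2\,e^{-\tau/4}\le\theta$. Let $M$ be a large even integer and $\delta:=\sqrt{\tau/M}$. The symbols $O$ and $o$ refer to $M\to\infty$ for the fixed network and fixed $\tau$. We round the weights between $B$ and $U$ down to multiples of $\delta$. This changes $L$ by $O(\delta)$.

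*A random walk of the weights.* Call $u\in U$ *active* if $w_{bu}>0$ for some $b\in B$, and let $\mathcal A(w)$ be the set of active variables. Fix an order of $B$. In one step $w\to w^+$, the first positive weight $w_{bu}$ of each active $u$ is changed by $\pm\delta$, with independent fair signs. We perform $M$ steps and obtain $w^0,\ldots,w^M$. All weights stay nonnegative, and $\sum_bw^j_{bu}$ is a simple random walk absorbed at zero.

Let $q_j:=\mathbb E|\mathcal A(w^j)|$. By the reflection principle and the central limit theorem, $j\delta^2\to t>0$ implies

$$q_j\to q(t):=\sum_{u\in U}\Pr\Big(|Z|<\sum_bw_{bu}/\sqrt t\Big)$$

where $Z$ is standard normal and the $w_{bu}$ are the original weights. The function $s\mapsto\Pr(|Z|<s)$ is concave on $s\ge0$ and vanishes at zero. Hence $q(t)\le\sqrt{\tau/t}\,q(\tau)$ for $t\le\tau$. With dominated convergence this gives

$$q_{M/2}\le\sqrt2\,q_M+o(1),\qquad \frac{\delta^2}2\sum_{j<M}q_j\le\tau q_M+o(1) \qquad (14)$$

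For $g\in\mathbb R^U$ let $L(w,g)$ be the value of $L(\xi)$ for the weights $w$ and the additional score $\sum_ug_ux_u$. Let $L_M(w,g)$ be the same expression with the sum over the active variables replaced by an outer maximum. For $j<M$ define

$$L_j(w,g):=\max_y\Big\{\mathbb E\,L_{j+1}(w^+,g+\delta^2y)-\frac{\delta^2}2\sum_{u\in\mathcal A(w)}(1+y_u^2)\Big\} \qquad (15)$$

where $y_u\in[-1,1]$ for active $u$ and $y_u=0$ otherwise.

*Realization by a sample.* We claim that $L_j(w,g)$ can be approximated, uniformly in $\xi$ and $g$ and up to an additive constant, by functions

$$\frac1N\max_{x_F}\log\sum_{x_{U'}}\exp\Big(J'+N\sum_ug_u\bar x_u\Big) \qquad (16)$$

Here $\bar x_u$ is the mean of the $N$ copies of $x_u$, and $J'$ is attractive without edges between $B$ and $U'$. In addition, if the walk is in $w$ at time $j$,

$$\frac{|F|}N=\mathbb E|\mathcal A(w^M)|,\qquad \frac{w'(F\cup U')}N\le w(U)+\frac{\delta^2}2\sum_{i=j}^{M-1}\mathbb E|\mathcal A(w^i)| \qquad (17)$$

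For $j=M$ take $N=1$ and $F=\mathcal A(w)$. For the step from $j+1$ to $j$, note that gluing samples along $B$ averages their functions (16) in proportion to their sizes. So we obtain the expectation in (15) by gluing copies of the samples of all successors $w^+$ in equal shares. The total size $N$ may be taken arbitrarily large.

Next add $\frac12N\delta^2\bar x_u^2$ to the score for each $u\in\mathcal A(w)$. Up to a constant, this puts the weight $\delta^2/N$ on each pair of copies of $x_u$, which yields (17). We have $\bar x_u^2/2=\max_{y_u}(y_u\bar x_u-y_u^2/2)$, and the maximum is attained at one of the $N+1$ possible values of $\bar x_u$. Moving the maximum over $y$ in front of the sum therefore changes (16) by at most $|U|\log(N+1)/N$. The result has the form (15) up to a constant, which proves the claim.

*Comparison with $L$.* Write $\partial_u$ for the derivative with respect to $g_u$, and let $m_u:=\partial_uL$ be the mean of $x_u$. As $x_u^2=1$,

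$$\partial_v^2L=1-m_v^2,\qquad \partial_v^2m_u=-2m_v\,\partial_vm_u \qquad (18)$$

Changing $w_{bu}$ by $\pm\delta$ has the same effect as changing $g_u$ by $\pm\delta\xi_b$. The derivatives of $L$ are cumulants of bounded variables, so they are bounded uniformly in $w$ and $g$. By Taylor's theorem and (18),

$$\mathbb E\,L(w^+,g+\delta^2y)-\frac{\delta^2}2\sum_{u\in\mathcal A(w)}(1+y_u^2)=L(w,g)-\frac{\delta^2}2\sum_{u\in\mathcal A(w)}(y_u-m_u)^2+O(\delta^3) \qquad (19)$$

As $L_M\le L$ and $M\delta^3=\tau\delta$, backward induction gives $L_0\le L+O(\delta)$. For the other direction choose $y_u=m_u$ for the active variables in each step. This defines a process $g^j$ with $g^0=0$, and (19) gives

$$(L-L_0)(w^0,0)\le\mathbb E\,(L-L_M)(w^M,g^M)+O(\delta) \qquad (20)$$

The difference $L-L_M$ is minus the logarithm of the largest probability in the margin of the active variables. It is at most the entropy of this margin, and hence at most the sum of the entropies of the active variables. By Jensen's inequality, a binary variable with probabilities $\pi,1-\pi$ has entropy at most $2\log(\sqrt\pi+\sqrt{1-\pi})\le2\sqrt{\pi(1-\pi)}$. Therefore

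$$L-L_M\le\sum_{u\in\mathcal A(w)}\psi_u,\qquad \psi_u:=\sqrt{1-m_u^2} \qquad (21)$$

Let $L_\pm$ denote $L$ with the sum restricted to $x_u=\pm1$. Then $\psi_u=2\exp(L_+/2+L_-/2-L)\le1$, so $\psi_u$ has bounded derivatives too. From (18) we get

$$\Big(m_v\partial_v+\frac12\partial_v^2\Big)\psi_u=-\frac{(\partial_vm_u)^2}{2\psi_u^3}$$

This is nonpositive for all $v$ and equals $-\psi_u/2$ for $v=u$. So if $u$ is active, the expected value of $\psi_u$ after one step of the process is at most $(1-\delta^2/2)\psi_u+O(\delta^3)$. An inactive variable never becomes active again. We apply the estimate from time $M/2$ to time $M$ and use (20), (21) and (14). This yields

$$|(L-L_0)(w^0,0)|\le e^{-\tau/4}q_{M/2}+O(\delta)\le\theta q_M+o(1) \qquad (22)$$

Now fix a large $M$, and then a sufficiently good approximation (16) of $L_0(w^0,\cdot)$, evaluated at $g=0$. By (17) we have $|F|=Nq_M$. Then (12) follows from (14) and (17), and (13) follows from (22). ∎

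**Proof of Theorem 1**

The symmetry condition is necessary because $p(-x)=p(x)$. The sufficiency of the conditions was shown in Lemmas 5 and 6. It remains to prove the necessity of (5) and the last assertion.

*The case $r=1$.* Fix $\theta>0$ and start with $B_0:=S\cup\{d\}$ and $U_0:=U$. In round $k=0,1,\ldots$ apply Lemma 9 with $\epsilon_k:=\theta2^{-k-1}$. Continue with the new network and the sets $B_{k+1}:=B_k\cup F$ and $U_{k+1}:=U'$.

Let $N_k$ be the product of the sample sizes of the first $k$ rounds. Let $u_k$, $i_k$ and $b_k$ denote the size of $U_k$, the weight inside $U_k$, and the weight between $B_k$ and $U_k$, each divided by $N_k$. In round $k$ we have $|F|/N_{k+1}=u_k-u_{k+1}$. All edges between $B_{k+1}$ and $U_{k+1}$ start in $F$, so (12) gives

$$b_{k+1}+i_{k+1}\le i_k+\tau(u_k-u_{k+1})+\epsilon_k$$

The constant $\tau$ is the same in all rounds. Hence $\sum_kb_k$ is finite, and we may choose $k$ with $b_k\le\theta$.

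Let $L^{(k)}$ be the function $L$ of the network after $k$ rounds. By (13), up to an additive constant, $L^{(0)}$ differs by at most $\theta|U|+\theta$ from the maximum of $L^{(k)}/N_k$ over the variables in $B_k\setminus B_0$. Deleting the edges between $B_k$ and $U_k$ changes this maximum by at most $\theta$ and turns the sum over $U_k$ into a constant factor. What remains is the function $J^*$ of an attractive network on $B_k$. Its function $\lambda^*$ therefore satisfies

$$|\lambda(\xi)-\lambda^*(\xi)|\le2\theta(|U|+2)\qquad\text{for all }\xi$$

By Theorem 4 we have $\lambda^*\in\mathcal C$. As $\theta$ was arbitrary and $\mathcal C$ is closed, $\lambda\in\mathcal C$.

*The cases $r=2$ and $r=3$.* Treat all diseases but one as additional symptoms. Then (3) is a signed sum of log-odds of the remaining disease. The conditions (5) are linear, so it suffices to check them when the log-odds are a voting rule $v$.

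For $r=2$ the ratio is $v(-,\xi)-v(+,\xi)$, which is $0$ or $-2$. If it is $-2$ at $\xi=\mathbf 1$, then $v(-,\xi)=-1$ for all $\xi$ by monotonicity. As $v$ is odd, the ratio is then $-2$ everywhere.

For $r=3$ the ratio at $\xi=\mathbf 1$ is

$$v(+,+,\mathbf 1)-v(+,-,\mathbf 1)-v(-,+,\mathbf 1)+v(-,-,\mathbf 1)$$

The two middle values of $v$ cannot both be $-1$, because two disjoint singletons would then win. If $v(+,-,\mathbf 1)=1$, the first two terms cancel, and the rest is nonpositive by monotonicity. The other case is symmetric.

*Exact realization.* A function $\phi$ in the relative interior of $\mathcal C$ is a combination of all voting rules with positive coefficients. On a small closed ball around $\phi$ in the span of $\mathcal C$ we can therefore represent each point $\chi$ by positive coefficients that depend affinely on $\chi$. Let $\lambda_R(\chi)\in\mathcal C$ be the log-odds of the corresponding network of Lemma 5. For large $R$ the continuous map $\chi\mapsto\phi+\chi-\lambda_R(\chi)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $\lambda_R(\chi)=\phi$. ∎
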